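# A Short Proof of a Corrected Loss Bound for Exact Passive-Aggressive Multiclass Classification Using Bandit Feedbacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arora and Manwani (2020) bound the expected cumulative squared loss of their algorithm EPABF on $K$ classes. Their proof invokes only the upper bound $\|\mathbf x^t\|\le R$ on the instances, and in that generality the inequality is false. We give a short geometric proof of a corrected bound, which holds on every run and for all nonzero instances. It yields their inequality, with the same constants, whenever $R/K^{3/2}\le\|\mathbf x^t\|\le R$. For small exploration rates, this range is best possible up to a factor of 6.

## 1. EPABF Updates and Loss Bound

Let $(\mathbf x^t,y^t)\in\mathbb R^d\times[K]$, $t=1,\dots,T$, be a sequence of examples, where $K\ge2$. EPABF keeps a matrix $W^t\in\mathbb R^{K\times d}$ with rows $\mathbf w_r^t$. It starts from $W^1=0$, and its update is

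$$
W^{t+1}=\arg\min_W\ \tfrac12\|W-W^t\|^2\quad\text{s.t.}\quad a_t\mathbf w_{\tilde y^t}\cdot\mathbf x^t-\mathbf w_r\cdot\mathbf x^t\ge1,\ \ \forall r\in[K]. \tag{1}
$$

Norms are Euclidean for vectors and Frobenius for matrices. We assume $\mathbf x^t\ne0$, since otherwise Eq. (1) is infeasible.

The guess $\tilde y^t$ is sampled as in the Banditron (Kakade et al. (2008)). Let $\gamma\in(0,1]$, and let $\hat y^t$ be the smallest index maximizing $\mathbf w_r^t\cdot\mathbf x^t$. Then

$$
\tilde y^t\sim P_t,\qquad P_t(r)=(1-\gamma)\mathbb I_{\{r=\hat y^t\}}+\frac\gamma K,\qquad a_t=\frac{\mathbb I_{\{\tilde y^t=y^t\}}}{P_t(\tilde y^t)}.
$$

We collect the $K$ losses of a matrix $W$ at trial $t$ in the vector

$$
\tilde l_t(W)=\Big(\big[1+\mathbf w_r\cdot\mathbf x^t-a_t\mathbf w_{\tilde y^t}\cdot\mathbf x^t\big]_+\Big)_{r\in[K]}.
$$

Put $\alpha=K^3/\gamma^2+1$. Theorem 2 of Arora and Manwani (2020), in the form derived in Section 3 of their supplement, asserts that if $\|\mathbf x^t\|\le R$ for all $t$, then every $U\in\mathbb R^{K\times d}$ satisfies

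$$
\sum_{t=1}^T\mathbb E\|\tilde l_t(W^t)\|^2\le\left(R\sqrt\alpha\,\|U\|+4\alpha\sqrt{\sum_{t=1}^T\mathbb E\|\tilde l_t(U)\|^2}\right)^2. \tag{2}
$$

The expectation is over the guesses.

This assertion needs a correction. Their Eqs. (18) and (19) replace $1/\|\mathbf x^t\|^2$ by $1/R^2$ in a negative term of a lower bound, which the hypothesis $\|\mathbf x^t\|\le R$ does not justify. Theorem 1 below is the corrected bound. Theorem 2 shows that no proof of Eq. (2) can avoid a restriction on short instances.

**Theorem 1 (EPABF bound).** *Suppose $0<\|\mathbf x^t\|\le R$ for all $t$. For every $U$ and every outcome of the guesses,*

$$
\sqrt{\sum_{t=1}^T\|\tilde l_t(W^t)\|^2}\le R\sqrt\alpha\left(\|U\|+\frac4\gamma\sqrt{\sum_{t=1}^T\frac{\|\tilde l_t(U)\|^2}{\|\mathbf x^t\|^2}}\right). \tag{3}
$$

*In particular, Eq. (2) holds whenever $R/K^{3/2}\le\|\mathbf x^t\|\le R$ for all $t$.*

**Theorem 2 (Necessity of the norm condition).** *Let $K\ge2$ and $R=1$.*

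*(a) For every $\gamma\in(0,1]$, Eq. (2) fails for $U=0$ on a sequence of two examples with $0<\|\mathbf x^t\|\le1$.*

*(b) For every $\gamma$ sufficiently small in terms of $K$, Eq. (2) fails for some dimension $d$, some $U$ and some sequence with $1/(6K^{3/2})\le\|\mathbf x^t\|\le1$.*

The closest earlier argument is that of Crammer et al. (2006, Theorem 3), which treats binary classification with unit-norm instances. The view of the update as a projection, the potential $\Delta_t$ and the final quadratic inequality below all come from that paper. Exact updates with several constraints were developed through support sets by Matsushima et al. (2010), Manwani and Chandra (2018) and Arora and Manwani (2020). The last two papers derive their bounds for these updates by solving the KKT conditions and substituting the step sizes into $\Delta_t$.

Our proof never solves Eq. (1), so it needs no multipliers, support sets or case analysis on them. We run the binary argument on distances to the feasible sets, and compare distances with losses directly. Bounding a distance by constraint violations is the idea of Hoffman (1952), and we prove the instance we need. Evron et al. (2023) also use distances to feasible sets to control hinge losses, for jointly separable tasks.

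## 2. Proof of Theorem 1: EPABF bound

**Proof** Let $\mathcal C_t=\{W:\tilde l_t(W)=0\}$. This is the closed convex feasible set of Eq. (1). We first show that it is nonempty and that, for every $W$,

$$
\frac\gamma2\operatorname{dist}(W,\mathcal C_t)\ \le\ \frac{\|\tilde l_t(W)\|}{\|\mathbf x^t\|}\ \le\ \sqrt\alpha\,\operatorname{dist}(W,\mathcal C_t). \tag{4}
$$

Drop the index $t$, and write $j=\tilde y^t$ and $l=\tilde l_t(W)$. Since $\gamma/K\le P(j)\le1-\gamma/2$, either $a=0$ or $1+\gamma/2\le a\le K/\gamma$.

- **Left inequality.** Define $\mathbf h\in\mathbb R^K$ by $h_j=l_j/(a-1)$ and $h_r=-l_r$ for $r\ne j$. Adding $\mathbf h\mathbf x^\top/\|\mathbf x\|^2$ to $W$ changes the argument of the $r$-th hinge by $h_r-ah_j$. This change equals $-l_j$ for $r=j$. For $r\ne j$ it is at most $-l_r$, because $ah_j\ge0$. The new matrix therefore lies in $\mathcal C$. Its distance from $W$ is $\|\mathbf h\|/\|\mathbf x\|\le(2/\gamma)\|l\|/\|\mathbf x\|$.

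- **Right inequality.** Let $V\in\mathcal C$ and $\mathbf z=(W-V)\mathbf x$. As $V$ satisfies every constraint, $l_r\le|z_r-az_j|$ for all $r$. Let $\mathbf e_j$ be the $j$-th unit vector and $\mathbf 1$ the all-ones vector. The $K$ entries of $\mathbf e_j-a\mathbf 1$ have absolute value at most $K/\gamma$, so its norm is at most $\sqrt{\alpha-1}$. The triangle and Cauchy–Schwarz inequalities give
$$
\|l\|\le\|\mathbf z-az_j\mathbf 1\|\le\|\mathbf z-z_j\mathbf e_j\|+\sqrt{\alpha-1}\,|z_j|\le\sqrt\alpha\,\|\mathbf z\|\le\sqrt\alpha\,\|\mathbf x\|\,\|W-V\|.
$$

Now let $V^t$ be the point of $\mathcal C_t$ nearest to $U$, and put

$$
d_t=\|W^t-W^{t+1}\|=\operatorname{dist}(W^t,\mathcal C_t),\qquad d_t^*=\|U-V^t\|=\operatorname{dist}(U,\mathcal C_t).
$$

Since $W^{t+1}$ is the projection of $W^t$ onto the convex set $\mathcal C_t$, we have $\langle W^t-W^{t+1},W^{t+1}-V^t\rangle\ge0$. Hence

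$$
\begin{aligned}
\Delta_t:=\|W^t-U\|^2-\|W^{t+1}-U\|^2&=d_t^2+2\langle W^t-W^{t+1},W^{t+1}-U\rangle\\
&\ge d_t^2+2\langle W^t-W^{t+1},V^t-U\rangle\ \ge\ d_t^2-2d_td_t^*.
\end{aligned}
$$

Let $D=\sqrt{\sum_td_t^2}$ and $D_*=\sqrt{\sum_t(d_t^*)^2}$. The sum of the $\Delta_t$ telescopes to at most $\|U\|^2$, so Cauchy–Schwarz gives $D^2-2DD_*\le\|U\|^2$. Therefore

$$
D\le D_*+\sqrt{\|U\|^2+D_*^2}\le\|U\|+2D_*.
$$

By Eq. (4), $\|\tilde l_t(W^t)\|\le R\sqrt\alpha\,d_t$ and $d_t^*\le(2/\gamma)\|\tilde l_t(U)\|/\|\mathbf x^t\|$. This proves Eq. (3).

If $\|\mathbf x^t\|\ge R/K^{3/2}$ for all $t$, then $R/(\gamma\|\mathbf x^t\|)\le\sqrt\alpha$. The right side of Eq. (3) is then at most $R\sqrt\alpha\|U\|+4\alpha\sqrt{\sum_t\|\tilde l_t(U)\|^2}$. The triangle inequality for the norm $X\mapsto\sqrt{\mathbb E X^2}$ gives Eq. (2). ■

## 3. Proof of Theorem 2: Necessity of the norm condition

Nothing in this section is needed for Theorem 1.

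**Proof** The constraints in Eq. (1) involve only the scores $\mathbf s=W\mathbf x^t$. The update thus moves each row parallel to $\mathbf x^t$ and replaces $\mathbf s$ by the nearest feasible score vector. After a wrong guess we have $a_t=0$, so each $s_r$ becomes $\min(s_r,-1)$. In both parts we take every label to be 1.

**Part (a).** Take $d=1$, $x^1=\varepsilon=\gamma/(12\alpha)$, $x^2=-1$ and $U=0$. Every loss of $U$ equals 1, so the right side of Eq. (2) is $32K\alpha^2$.

Both guesses are wrong with probability at least $\gamma^2/4$. On this event the first update sets every weight to $-1/\varepsilon$, and all $K$ losses at the second trial equal $1+1/\varepsilon$. The left side of Eq. (2) is therefore at least $K\gamma^2/(4\varepsilon^2)=36K\alpha^2$.

**Part (b).** Fix $\gamma<1/2$ and let $\rho=1/(6K^{3/2})$. For a positive integer $m$, let $\mathbf b_0,\dots,\mathbf b_{m^2}$ be the standard basis of $\mathbb R^{m^2+1}$, and let $\mathbf b=m^{-1}\sum_{t=1}^{m^2}\mathbf b_t$, a unit vector. Present $\mathbf x^t=\rho\mathbf b_t$ for $t\le m^2$, followed by $m$ copies of the unit vector $\mathbf x=(\mathbf b_0-\mathbf b)/\sqrt2$.

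- **The comparator.** Let $U$ have rows $\mathbf u_1=0$ and $\mathbf u_r=-m(\mathbf b_0+\mathbf b)/\rho$ for $r\ne1$. Whatever the guesses, its loss vector is $(1,0,\dots,0)$ in the first $m^2$ trials and $(1,\dots,1)$ in the last $m$. Also $\|U\|=m\sqrt{2(K-1)}/\rho$. As $m\to\infty$, the right side of Eq. (2) is $(B^2+o(1))m^2$, where
$$
B=\frac{\sqrt{2\alpha(K-1)}}{\rho}+4\alpha.
$$

- **The first $m^2$ trials.** These instances are orthogonal, so each trial begins with zero scores. Its guess is correct with probability $p=1-\gamma(K-1)/K$, independently of the past. A wrong guess changes all scores to $-1$. A correct guess changes them to $(p/(1-p),0,\dots,0)$, because this is the shortest vector satisfying the constraint for $r=1$ and it also satisfies the others. The new scores $\xi_t$ of class 1 are thus i.i.d. with mean
$$
\mu=\frac{p^2}{1-p}-(1-p)=\frac K{(K-1)\gamma}-2>0.
$$

- **The last $m$ trials.** The initial scores on $\mathbf x$ satisfy $s_r\ge0$ for $r\ne1$, and $s_1=-\sum_t\xi_t/(\sqrt2\rho m)$. By the law of large numbers, $s_1/m\to-\mu/(\sqrt2\rho)$ in probability. In particular, $s_1<-1$ with probability tending to 1.

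  On that event, wrong guesses leave $s_1$ unchanged and keep the other scores at least $-1$. So $P_t(1)=\gamma/K$ up to and including the first correct guess, which occurs with probability $1-(1-\gamma/K)^m\to1$. At that trial $a_t=K/\gamma$, and each class $r\ne1$ has loss at least $(K/\gamma)|s_1|$. The left side of Eq. (2) is therefore at least $(A^2-o(1))m^2$, where
$$
A=\frac{K\mu\sqrt{K-1}}{\sqrt2\,\rho\gamma}.
$$

As $\gamma\to0$,

$$
\gamma^2A\to\frac{6K^{7/2}}{\sqrt{2(K-1)}}>3\sqrt2\,K^3,\qquad\gamma^2B\to4K^3.
$$

Since $3\sqrt2>4$, we have $A>B$ for all sufficiently small $\gamma$. For each such $\gamma$, Eq. (2) fails once $m$ is large enough. ■
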